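# Covariance Scattering Below the Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance Scattering Transforms (CSTs) are untrained deep networks built on a covariance matrix and intended for settings with few observations. Their guarantees for general covariances rely on an accurate sample covariance, which requires more observations than the effective rank $r$. We show that this barrier applies to the scattering features, but not to the predictions made from them. For a CST with $L$ nonlinear layers, we construct an estimator from $r/\log^{(2L+1)}r=o(r)$ observations, where $\log^{(k)}$ is the $k$-fold iterated logarithm. It consistently recovers every fixed linear readout, the scattering kernel and the ridge regressor of the population CST. It needs a known bound on the largest eigenvalue and a Poincaré inequality for the data, but no sparsity, eigengap or eigenvector assumption. Conversely, order $r/\log^{(L)}r$ observations are necessary, already for Gaussian data and one mean-aggregated diffusion coefficient. The achievable saving is therefore an iterated logarithm, with a number of iterations proportional to the depth. The estimator rests on a distribution-free method for estimating the modulus of the mean of any statistic from about twice the observations that the statistic uses.

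## Introduction

Cavallo et al. (2025) introduced CSTs to obtain the stability of coVariance Neural Networks (VNNs; Sihag et al. 2022) without training. Their pipeline estimates a covariance from $T$ observations of dimension $N$, propagates each input through covariance wavelets and moduli, and fits a ridge regressor on the output. Their stability bound is of order at least $N/\sqrt T$.

The motivating question is how few observations this pipeline needs. A sharper perturbation analysis cannot answer it. The sample covariance is consistent only when $T$ is much larger than the effective rank $r$ (Koltchinskii and Lounici 2017), and for $T\ll r$ the resulting CST can be unrelated to the population one. Existing ways around this barrier impose structure such as sparsity (Cavallo, Gao, and Isufi 2024).

The pipeline, however, uses its features only through averages and inner products. We ask whether these can be recovered when the features cannot. The obstacle is depth. When $T\ll r$, each wavelet output is mostly noise. The modulus turns this noise into bias, and the next wavelet mixes the bias across coordinates in an unknown way. We make three contributions.

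- We give a general method for passing an unbiased estimate through a modulus (Lemma 1). The bias can be made arbitrarily small while the expected number of observations at most doubles.
- We use it to recover the readouts, kernel and ridge predictions of a CST of any fixed depth from $o(r)$ observations (Theorem 1 and Corollary 1).
- We prove that at depth $L$ no estimator can save more than a factor of order $\log^{(L)}r$ (Theorem 2).

## Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $|\cdot|$ acts entrywise on vectors.

**Data model.** We observe independent copies $X_1,\dots,X_T$ of a centered vector $X\in\mathbb R^N$ with covariance $C$. Let $\mathcal P(r,\kappa)$ be the set of laws, in any dimension $N$, such that

$$\|C\|\le 1,\qquad \operatorname{tr}C\le r,\qquad \operatorname{Var}f(X)\le\kappa\,\mathbb E\|\nabla f(X)\|^2\ \text{ for all smooth }f.$$

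Gaussian laws satisfy the last condition with $\kappa=1$. If $\|C\|=1$, then $\operatorname{tr}C$ is the effective rank. An unknown mean can be removed by replacing pairs of observations by $(X-X')/\sqrt2$.

**Scattering transform.** Fix continuous wavelets $h_0,\dots,h_{J-1}$ on $[0,1]$. The scattering features of an input $x$ are $x$ itself and

$$x_{(j_\ell,\dots,j_1)}=\big|h_{j_\ell}(C)\,x_{(j_{\ell-1},\dots,j_1)}\big|,\qquad 1\le\ell\le L .$$

Their concatenation is the unpruned CST $\Phi(C,x)$. Here $L$ counts nonlinear layers, so it is one less than the $L$ of Cavallo et al. (2025). The two wavelet operators of that paper are affine in $C$ once their scale is fixed, and we absorb the affine map into $h_j$. For diffusion wavelets, $h_0$ is then affine and nonconstant. We set $B=\max(1,\max_j\|h_j\|_\infty)$ and $R^2=\sum_{\ell=0}^L(JB^2)^\ell$, so that $\|\Phi(C,x)\|\le R\|x\|$.

**The plug-in barrier.** Let $X\sim\mathcal N(0,I/2)$ and $T=o(N)$. The range of the sample covariance $\hat C$ contains an expected fraction at most $T/N$ of the energy of a fixed input. Hence $h(\hat C)x\approx h(0)x$ for every bounded $h$, however $\hat C$ is rescaled, whereas the population value is $h(1/2)x$. The plug-in CST thus gets even its mean-aggregated coefficients wrong.

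**Problem statement.** We seek an estimator that uses $T=o(r)$ observations and recovers, uniformly over $\mathcal P(r,\kappa)$:

1. the linear readouts $\langle v,\Phi(C,x)\rangle$, which include mean aggregation;
2. the kernel $k(x,x')=\langle\Phi(C,x),\Phi(C,x')\rangle$, which determines ridge regression on the unaggregated features.

Inputs and readout vectors are deterministic, or independent of the observations.

## Method

A polynomial filter has an unbiased estimate, obtained by using a fresh batch of observations for each factor of $C$. The difficulty lies in the modulus.

### Overlap Extrapolation

Let $Y=Y(F)$ be a real statistic of independent components $F=(F_1,\dots,F_n)$. To estimate $|\mathbb EY|$, one could take the modulus of an average of $m$ independent copies of $Y$. This multiplies the number of observations by $m$ and cancels any saving. We instead use $m$ copies that share almost all their observations, and we extrapolate in the amount of sharing.

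For $t\ge0$, let $F^{t,1},\dots,F^{t,m}$ be conditionally independent given $F$, each obtained by resampling every component independently with probability $1-e^{-t}$. For $t\le1/m$, all $m$ copies together need at most $n$ new components in expectation.

**Lemma 1.** *Let $m\ge4$, $q=m^{m+1}$ and $t_k=m^{-1}(k/q)^{2/m}$ for $k=1,\dots,q$. There are real weights $\alpha_k$, depending only on $m$, with $\sum_k|\alpha_k|\le16^q$ and the following property. For every $n$, every product law and every square-integrable $Y$,*

$$\left|\;\sum_{k=1}^q\alpha_k\,\mathbb E\Big|\frac1m\sum_{i=1}^mY(F^{t_k,i})\Big|\;-\;|\mathbb EY|\;\right|\le\frac{2\,(\mathbb EY^2)^{1/2}}{\sqrt m}.$$

The weights are given in (2) below. They do not depend on $n$ or on the noise distribution, which allows the lemma to be applied to its own output.

### The Debiased CST

Each scattering path is estimated separately, so fix one, say of length $L$. Given $\eta\in(0,1]$, choose polynomials of degree at most $d$, with $d\ge1$, that approximate the wavelets to within $\eta$ on $[0,1]$. Let $p_\ell(\lambda)=\sum_kp_{\ell,k}\lambda^k$ be the one used at layer $\ell$. Let $\|p\|_1$ be the largest sum of absolute coefficients among these polynomials. Set

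$$n=\Big\lfloor\frac{T}{2^{L+2}d}\Big\rfloor,\qquad D=\max(1,\|p\|_1)\Big(\frac{(2+4\kappa)r}{n}\Big)^{d/2},$$

$$m_1=\lceil4D^2/\eta^2\rceil,\qquad A_\ell=16^{\,m_\ell^{m_\ell+1}},\qquad m_{\ell+1}=m_\ell^2A_\ell^2 .$$

**Cells.** We organize the observations recursively. A $0$-cell is empty. An *extended* cell is a cell together with $d$ fresh observations. An $\ell$-cell consists of the following independent parts:

- an extended $(\ell-1)$-cell, called the base;
- $m_\ell$ exponential clocks $\xi^1,\dots,\xi^{m_\ell}$ of mean one;
- for each $i$ with $\xi^i\le1/m_\ell$, a further extended $(\ell-1)$-cell, called spare $i$.

For $t\le1/m_\ell$, the *view* $(t,i)$ of the $\ell$-cell is spare $i$ if $\xi^i\le t$, and the base otherwise.

**Layers.** We define a statistic $\hat x_\ell$ of $n$ independent $\ell$-cells, starting from $\hat x_0=x$. Given $n$ extended $(\ell-1)$-cells $F$, let $\hat C_k$ be the average of $XX^\top$ over the $k$-th fresh observation of each, and put

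$$Y_\ell(F)=\sum_{k=0}^dp_{\ell,k}\,\hat C_k\cdots\hat C_1\,\hat x_{\ell-1}.$$

Here $\hat x_{\ell-1}$ is computed from the underlying $(\ell-1)$-cells. Given $n$ independent $\ell$-cells, let $F^{t,i}$ collect their views $(t,i)$. With the nodes and weights of Lemma 1 for $m=m_\ell$, put

$$\hat x_\ell=\sum_k\alpha_k\,\Big|\frac1{m_\ell}\sum_{i=1}^{m_\ell}Y_\ell(F^{t_k,i})\Big|. \tag{1}$$

**Output.** A *design* is a realization of all clocks in $n$ independent $L$-cells. We fill its slots with $X_1,X_2,\dots$ in a fixed order and compute $\hat x_L$. If the design has more than $T$ slots, we return $0$ instead. We average the result over $n$ independent designs, all filled with the same data. Concatenating the paths gives $\hat\Phi(x)$. Like the CST, this map uses no labels and is permutation equivariant.

## Theoretical Analysis

### Estimation Below the Effective Rank

**Theorem 1.** *Fix $L\ge1$, $\kappa$, the wavelets and $\varepsilon>0$. There are $\eta$ and $r_0$ such that the following holds for $r\ge r_0$ and*

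$$T=\Big\lceil \frac{r}{\log^{(2L+1)}r}\Big\rceil .$$

*For every law in $\mathcal P(r,\kappa)$ and all $\|x\|\le1$, $\|v\|\le1$,*

$$\|\mathbb E\hat\Phi(x)-\Phi(C,x)\|\le\varepsilon,\qquad \operatorname{Var}\langle v,\hat\Phi(x)\rangle\le r^{-3/4},\qquad \mathbb E\|\hat\Phi(x)\|^2\le r^{1/4}.$$

*Computing $\hat\Phi(x)$ takes $Nr^{2+o(1)}$ arithmetic operations.*

The noise in $\hat\Phi$ may have large norm, but it is small in every fixed direction. Since $T$ does not depend on $\varepsilon$, letting $\varepsilon$ decrease slowly with $r$ gives uniform consistency of all readouts. With a second, independent copy of the estimator we also recover the downstream regressor.

**Corollary 1.** *In the setting of Theorem 1, let $\hat\Phi'$ be an independent copy of $\hat\Phi$, built from $T$ further observations. Put $\hat k(x,x')=\langle\hat\Phi(x),\hat\Phi'(x')\rangle$ and $\varepsilon'=\varepsilon(2R+\varepsilon)+2r^{-1/4}$. For inputs of norm at most one:*

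*(a) $\mathbb E\big(\hat k(x,x')-k(x,x')\big)^2\le\varepsilon'^2$.*

*(b) Take any $M$ labeled inputs $(x_a,y_a)$ with $|y_a|\le1$, and $\lambda>0$. Let $g(x)=M^{-1}k_x^\top(\mathbf K/M+\lambda I)^{-1}y$ be the ridge regressor of the population CST, where $\mathbf K_{ab}=k(x_a,x_b)$ and $(k_x)_a=k(x,x_a)$. Define $\hat g$ in the same way from $\hat k$, after projecting its Gram matrix onto the positive semidefinite cone in Frobenius norm. Then*

$$\big(\mathbb E(\hat g(x)-g(x))^2\big)^{1/2}\le\varepsilon'\big(\lambda^{-1}+R^2\lambda^{-2}\big).$$

The bound depends on neither $N$ nor $M$. The proofs also apply to any fixed VNN with ReLU activations and continuous filters. One stacks the features of a layer, writes $\operatorname{ReLU}(y)=(y+|y|)/2$, and estimates the linear half by $Y_\ell$ itself.

### The Cost of Depth

The iterated logarithm in Theorem 1 is unavoidable.

**Theorem 2.** *Let $h_0$ be affine and nonconstant, and fix $L\ge1$. There are $c_L,\varepsilon_L>0$ such that, for every large $N$, some unit input $x\in\mathbb R^N$ has the following property. Let $\theta(C)=N^{-1/2}\mathbf 1^\top x_{(0,\dots,0)}$, where the path has length $L$. If*

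$$T\le c_L\,\frac{N}{\log^{(L)}N},$$

*then every estimator $\hat\theta$ based on $T$ observations from $\mathcal N(0,C)$ satisfies*

$$\sup_{0\preceq C\preceq I}\ \mathbb P\big(|\hat\theta-\theta(C)|>\varepsilon_L\big)\ge\frac1{10}.$$

These laws belong to $\mathcal P(N,1)$. For diffusion CSTs, the sample size needed for consistent readouts therefore lies between constant multiples of $r/\log^{(L)}r$ and $r/\log^{(2L+1)}r$. In particular, $o(r)$ observations suffice at every depth, but for no fixed $k$ do $r/\log^{(k)}r$ observations suffice at every depth.

The restriction to readouts and kernels is also necessary.

**Proposition 1.** *Let $h_0$ be affine and nonconstant. For every $K>0$ there is $c>0$ with the following property. For large $N$ and $T\le KN$, there is a unit input $x$ for which every estimator of the vector $|h_0(C)x|$ has mean squared error at least $c$ under some law $\mathcal N(0,C)$ with $0\preceq C\preceq I$.*

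Finally, Cavallo et al. (2025) normalize $C$ by its largest eigenvalue, whereas we take the scale as given. Any known upper bound on that eigenvalue can serve as the scale. Its exact value cannot be learned from $o(N)$ observations, because a bounded spike in a random direction cannot be reliably detected there (Onatski, Moreira, and Hallin 2013).

## Related Works

**Covariance networks.** The stability results for VNNs and CSTs (Sihag et al. 2022, 2026; Cavallo et al. 2025) follow the perturbation approach used for graph scattering (Gama, Bruna, and Ribeiro 2019). They control the plug-in network, so they cannot give consistency for general covariances when $T=o(r)$.

**Functional estimation.** Bias reduction for smooth functionals (Koltchinskii 2022, 2024; Chang and Kuchibhotla 2026) improves on plug-in rates when the effective dimension is below the sample size. The closest results with sublinear samples are those of Kong and Valiant (2017, 2018), who estimate spectral quantities through unbiased estimates of polynomials in $C$. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) treat a single modulus in Gaussian noise. We know of no earlier sublinear result for nested filters and moduli, or of a lower bound whose number of iterated logarithms grows with depth.

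**Techniques.** Extrapolation in a noise level or sample size underlies SIMEX (Cook and Stefanski 1994) and the jackknife (Jiao and Han 2020). Complex-analytic extrapolation is studied by Demanet and Townsend (2019) and used in functional estimation by Polyanskiy and Wu (2019). Hao et al. (2018) emulate larger samples for additive properties of discrete distributions. Lemma 1 combines extrapolation with the analyticity of Markov semigroups (Stein 1970) to handle arbitrary statistics. Our lower bound uses the standard method of two priors, bounded indistinguishability (Bogdanov et al. 2016), and a random rounding of Hadamard transforms similar to that of Raz and Tal (2019).

## Conclusions

The predictions of a covariance scattering network can be learned from asymptotically fewer observations than its covariance or its features. The possible saving is an iterated logarithm whose number of iterations is proportional to the depth. Two limitations remain. The number of iterations is determined only between $L$ and $2L+1$. Also, the constants in our estimator are enormous, so Theorem 1 identifies a statistical limit and does not give a practical method for datasets of ordinary size.

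## Appendix: Proofs

We use the following standard results.

- **(F1)** (Stein 1956.) Let $U_z$, $0\le\operatorname{Re}z\le1$, be a uniformly bounded analytic family of operators. If they contract $L^\infty$ when $\operatorname{Re}z=0$ and $L^2$ when $\operatorname{Re}z=1$, then $U_{2/k}$ contracts $L^k$ for $k\ge2$.
- **(F2)** A Poincaré inequality with constant $\kappa$ passes to product measures with the same constant. It implies $\mathbb P(|f-\mathbb Ef|>u)\le c\,e^{-u/(c\sqrt\kappa)}$ for 1-Lipschitz $f$, with $c$ absolute (Gromov and Milman 1983).
- **(F3)** (Rudelson 1999; Oliveira 2010.) For fixed vectors $v_1,\dots,v_T$ and independent uniform signs $\epsilon_t$,
$$\mathbb E\Big\|\sum_t\epsilon_tv_tv_t^\top\Big\|\le c\sqrt{\log(2T)}\,\max_t\|v_t\|\,\Big\|\sum_tv_tv_t^\top\Big\|^{1/2}.$$

### Proof of Lemma 1

Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$, $\bar Y_t=m^{-1}\sum_iY(F^{t,i})$ and $\Psi(t)=\mathbb E|\bar Y_t|$. Let $\Sigma=\{t\ne0:|\arg t|<\pi/m\}$. We show that $\Psi$ extends to a bounded analytic function on $\Sigma$, and then extrapolate to $t=m$.

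**The resampling semigroup.** Let $E_a$ integrate out the component $F_a$, and put

$$P_t=\prod_{a=1}^n\big(E_a+e^{-t}(I-E_a)\big).$$

This operator is entire in $t$, fixes constants and preserves means. For real $t\ge0$ it is the resampling operator, so it contracts $L^\infty$. For $\operatorname{Re}t\ge0$ it has norm at most $3^n$ on every $L^p$. It also contracts $L^2$ there, since the $E_a$ are commuting orthogonal projections.

Apply (F1) to $U_z=P_{\varrho e^{i\vartheta z}}$ with $\varrho>0$ and $|\vartheta|<\pi/2$. This shows that $P_t$ contracts $L^k$ when $|\arg t|<\pi/k$. In particular, for $t\in\Sigma$ it contracts $L^k$ for all $2\le k\le m$.

**Analytic extension.** For real $\omega$, let $g_\omega=e^{i\omega Y/m}-1$ and

$$\phi_\omega(t)=\mathbb E\big[(1+P_tg_\omega)^m\big],\qquad \Delta_\omega(t)=1-\tfrac12\big(\phi_\omega(t)+\phi_{-\omega}(t)\big).$$

For real $t\ge0$, conditional independence gives $\phi_\omega(t)=\mathbb Ee^{i\omega\bar Y_t}$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ then yields

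$$\Psi(t)=\frac2\pi\int_0^\infty\frac{\Delta_\omega(t)}{\omega^2}\,d\omega .$$

For $t\in\Sigma$, the contraction of $L^m$ gives $|\Delta_\omega(t)|\le2$. For a bound at small $\omega$, expand the $m$-th power. We have

$$\tfrac12|\mathbb Eg_\omega+\mathbb Eg_{-\omega}|\le\frac{\omega^2\|Y\|_2^2}{2m^2},\qquad |\mathbb E(P_tg_\omega)^k|\le\mathbb E|g_\omega|^k\le2^{k-2}\frac{\omega^2\|Y\|_2^2}{m^2}\quad(2\le k\le m).$$

Since $\sum_{k\ge1}\binom mk2^{k-2}\le3^m/4$, we get $|\Delta_\omega(t)|\le\min(2,u^2\omega^2)$ with $u=3^{m/2}\|Y\|_2/(2m)$. The integral therefore defines an analytic function on $\Sigma$, and

$$\sup_\Sigma|\Psi|\le\frac2\pi\cdot2\sqrt2\,u\le\frac{e^m\|Y\|_2}{m}.$$

**Extrapolation.** The map $z=(mt)^{m/2}$ sends $\Sigma$ onto the right half-plane. It sends $t_k$ to $z_k=k/q$ and $t=m$ to $z_*=m^m$. Define

$$\mathcal B(z)=\prod_{k=1}^q\frac{z-z_k}{z+z_k},\qquad \alpha_k=\frac{2z_*\,\mathcal B(z_*)}{\mathcal B'(z_k)\,(z_*^2-z_k^2)}. \tag{2}$$

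Then $0<\mathcal B(z_*)\le\exp(-2\sum_kz_k/z_*)\le e^{-q/z_*}=e^{-m}$. Integrate

$$\frac{\Psi(t(z))}{\mathcal B(z)}\cdot\frac{2z_*}{z^2-z_*^2}$$

along $\operatorname{Re}z=\delta$ and let $\delta\downarrow0$. On the imaginary axis, $|\mathcal B|=1$ and the modulus of the second factor integrates to $2\pi$. The residue theorem gives

$$\Big|\Psi(m)-\sum_k\alpha_k\Psi(t_k)\Big|\le\mathcal B(z_*)\sup_\Sigma|\Psi|\le\frac{\|Y\|_2}{m}.$$

A direct computation gives

$$\frac1{|\mathcal B'(z_k)|}=z_k\,\frac{(q+k)!}{k!\,k!\,(q-k)!}\le9^q .$$

Hence $\sum_k|\alpha_k|\le q\,9^q\le16^q$.

**The value at $t=m$.** Two distinct copies of $Y$ have covariance $\operatorname{Var}(P_tY)\le e^{-2t}\operatorname{Var}Y$. Thus $\operatorname{Var}\bar Y_m\le2\|Y\|_2^2/m$, and $\big|\Psi(m)-|\mathbb EY|\big|\le\sqrt{2/m}\,\|Y\|_2$. Adding the two errors proves the lemma, because $\sqrt2+m^{-1/2}\le2$. ∎

### Proof of Theorem 1

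The number of paths is fixed, and concatenating them changes each bound by a constant factor. It suffices to treat one path, and shorter paths are handled in the same way as those of length $L$. Let $x_\ell$ be its population feature at layer $\ell$. Asymptotic notation refers to $r\to\infty$, uniformly over $N$, the law and $x$. At first we assume that enough observations are available to fill every design.

**Second moments.** The Poincaré inequality gives $\mathbb E\|X\|^4\le(1+4\kappa)r^2$ and $\mathbb E\langle X,y\rangle^4\le(1+4\kappa)\|y\|^4$. For a batch of $n\le r$ observations independent of $y$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\hat C_ky\|^2\le\|Cy\|^2+\frac1n\,\mathbb E\big[\|X\|^2\langle X,y\rangle^2\big]\le(2+4\kappa)\frac rn\|y\|^2 .$$

Put $\Lambda_0=1$ and $\Lambda_\ell=A_\ell D\Lambda_{\ell-1}$. Each $F^{t,i}$ has the law of $n$ independent extended cells. By induction and Minkowski's inequality,

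$$(\mathbb E\|Y_\ell\|^2)^{1/2}\le D\Lambda_{\ell-1},\qquad(\mathbb E\|\hat x_\ell\|^2)^{1/2}\le\Lambda_\ell .$$

We also have

$$2D\Lambda_{\ell-1}\le\eta\sqrt{m_\ell}. \tag{3}$$

This holds for $\ell=1$ by definition. It propagates because $D\le\sqrt{m_\ell}$ and $\sqrt{m_{\ell+1}}=A_\ell m_\ell$.

**Bias.** For each $t\le1/m_\ell$, the views $F^{t,i}$ have exactly the joint law in Lemma 1, with extended cells as components. Apply the lemma to each coordinate of (1) and sum the squares. By (3),

$$\big\|\mathbb E\hat x_\ell-|\mathbb EY_\ell|\big\|\le\eta .$$

Independence of the batches gives $\mathbb EY_\ell=p_\ell(C)\,\mathbb E\hat x_{\ell-1}$. The modulus is nonexpansive, so $\delta_\ell=\|\mathbb E\hat x_\ell-x_\ell\|$ satisfies

$$\delta_\ell\le\eta+(B+1)\delta_{\ell-1}+\eta B^{\ell-1},\qquad\delta_0=0 .$$

Therefore $\delta_L\le2L(B+1)^L\eta$. We fix $\eta$ so that the bias of the concatenation is at most $\varepsilon/2$. This also fixes the polynomials and $d$.

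**Size of the parameters.** We have $r/n=O(\log^{(2L+1)}r)$, so $m_1=(\log^{(2L+1)}r)^{O(1)}$. Thus $m_1^2\le\frac12\log^{(2L)}r$ for large $r$. Since $m_\ell\ge4$, we have $m_{\ell+1}^2\le\exp\exp(m_\ell^2)$. It follows that

$$m_{L+1}^2\le\exp^{(2L)}\big(\tfrac12\log^{(2L)}r\big)\le e^{\sqrt{\log r}}$$

for large $r$. All $m_\ell$, $A_\ell$ and $\Lambda_\ell$, and the numbers of extrapolation nodes, are therefore $r^{o(1)}$, while $n=r^{1-o(1)}$.

**Sample budget.** An $\ell$-cell has at most one spare in expectation. Its expected number of slots $s_\ell$ therefore satisfies $s_\ell\le2(s_{\ell-1}+d)$, and $s_L\le2^{L+1}d$. An $L$-cell never has more than $dL\prod_\ell(m_\ell+1)=r^{o(1)}$ slots.

The number of slots in a design is a sum over $n$ independent cells and has mean at most $T/2$. By Chebyshev's inequality, it exceeds $T$ with probability at most $r^{-1+o(1)}$. Returning $0$ on this event changes the mean by at most $\Lambda_Lr^{-1/2+o(1)}=o(1)$. Neither this truncation nor averaging over designs increases the second moment. This proves the first and third bounds.

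**Norm of the data matrix.** Let $\mathbf X=(X_1,\dots,X_T)$ and $\zeta=\mathbb E\|\mathbf X\|^2$. By (F2), $\mathbb E\max_t\|X_t\|^2=O(r+\log^2T)=O(r)$. Symmetrization and (F3) give $\zeta\le T+O(\sqrt{\zeta\,r\log r})$, so $\zeta=O(r\log r)$. Now apply (F2) to the 1-Lipschitz function $\|\mathbf X\|$. Every fixed moment of $\rho=\max(1,\|\mathbf X\|^2/n)$ is then $(\log r)^{O(1)}$.

**Variance.** Fix a design with at most $T$ slots. Every batch covariance in the computation uses $n$ distinct columns of $\mathbf X$. It therefore has norm at most $\rho$. As a function of $\mathbf X$, from Frobenius norm to spectral norm, it has local Lipschitz constant at most $2\sqrt{\rho/n}\le2\rho/\sqrt n$.

At most $dL$ batch covariances are composed along any branch of the computation. The absolute values of the weights contribute a total factor of at most $\Lambda_L$. By the product rule and nonexpansiveness of the modulus, $\hat x_L$ has local Lipschitz constant at most

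$$2dL\,\Lambda_L\,\rho^{dL}/\sqrt n .$$

The Poincaré inequality, applied after mollification, gives for this design

$$\operatorname{Var}\langle v,\hat x_L\rangle\le\frac{4\kappa d^2L^2\Lambda_L^2}{n}\,\mathbb E\rho^{2dL}=r^{-1+o(1)}.$$

The bound is trivial for designs that return $0$.

For the average over $n$ designs, apply the law of total variance, conditioning on $\mathbf X$. The variance of the conditional mean is at most $r^{-1+o(1)}$, by Jensen's inequality and the last display. The expected conditional variance is at most $\Lambda_L^2/n=r^{-1+o(1)}$. This proves the second bound.

Each design needs $r^{o(1)}$ products of a batch covariance with a vector, each costing $O(nN)$ operations. There are $n$ designs, which gives the running time. ∎

### Proof of Corollary 1

Write $\bar\Phi=\mathbb E\hat\Phi$. Then $\mathbb E\hat k(x,x')=\langle\bar\Phi(x),\bar\Phi(x')\rangle$ is within $\varepsilon(2R+\varepsilon)$ of $k(x,x')$. Moreover,

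$$\hat k-\mathbb E\hat k=\langle\hat\Phi(x)-\bar\Phi(x),\hat\Phi'(x')\rangle+\langle\bar\Phi(x),\hat\Phi'(x')-\bar\Phi(x')\rangle .$$

By independence and Theorem 1, each term has second moment at most $r^{-3/4}r^{1/4}$. This proves (a).

For (b), projection onto the positive semidefinite cone does not increase the Frobenius distance to $\mathbf K$. The resolvent identity, together with $\|y\|\le\sqrt M$ and $\|k_x\|\le R^2\sqrt M$, gives

$$|\hat g(x)-g(x)|\le\frac{\|\hat k_x-k_x\|}{\lambda\sqrt M}+\frac{R^2\|\hat{\mathbf K}-\mathbf K\|_F}{\lambda^2M}.$$

Take $L^2$ norms and apply (a) to each entry. ∎

### Proof of Theorem 2

We hide a bit $b\in\{\pm1\}$ in a random vector $a$. A fixed network with $L$ moduli decodes $b$ from $a$, but Gaussian noise of variance of order $\log^{(L)}N$ conceals it. We then realize this network as a CST. Throughout, $N$ is large. We write $\|u\|_{\rm av}$ for the root mean square of the entries of $u$.

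**Two scalar laws.** Let $f$ be the probability density proportional to $(\sin(y/8)/y)^8$. Its characteristic function $\hat f$ is nonnegative and supported in $[-1,1]$. Let $\mu_\pm$ have density $f(y)(1\pm\cos3y)$. These are symmetric probability laws whose characteristic functions agree on $[-2,2]$. They have common finite second and fourth moments $v_2$ and $v_4$.

Their absolute first moments are $\bar\mu\pm\beta$, where $\bar\mu=\int|y|f(y)\,dy$ and

$$\beta=-\frac1\pi\int_0^\infty\frac{\hat f(\omega-3)}{\omega^2}\,d\omega\ne0 .$$

The difference of the densities of $\mu_\pm*\mathcal N(0,s)$ has Fourier transform $(\hat f(\omega-3)+\hat f(\omega+3))e^{-s\omega^2/2}$, supported in $2\le|\omega|\le4$. The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its Fourier transform and of the derivative of that transform. Hence

$$\operatorname{TV}\big(\mu_+*\mathcal N(0,s),\ \mu_-*\mathcal N(0,s)\big)=O\big((1+s)e^{-2s}\big)=O(e^{-s}). \tag{4}$$

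**Block sizes.** Put $K_L=N$ and $K_0=1$. For $\ell=L-1,\dots,1$, let $K_\ell$ be the least power of two that is at least $(3\log K_{\ell+1})^4$. For $1\le\ell<L$ we have

$$K_\ell\to\infty,\qquad K_{\ell-1}\le K_\ell^{1/4},\qquad e^{-K_\ell^{1/4}}\le K_{\ell+1}^{-3}.$$

Also $\log K_1\le5\log^{(L)}N$. Let $n=n_1$ be the largest power of two not exceeding $N/(L+1)$, and let $n_{\ell+1}=n_\ell/K_\ell$. Split $[n_\ell]$ into consecutive blocks of size $K_\ell^2$. Match each to a *parent* block of $K_\ell$ consecutive indices in $[n_{\ell+1}]$.

Take $K_\ell$ nonconstant columns of the Walsh–Hadamard matrix of order $K_\ell^2$, scaled to have entries $\pm K_\ell^{-1/2}$. Let $G_\ell:\mathbb R^{n_{\ell+1}}\to\mathbb R^{n_\ell}$ apply this matrix to each parent block, and let $Q_\ell=G_\ell^\top/K_\ell$. Then $Q_\ell G_\ell=I$ and $Q_\ell\mathbf 1=0$. The map $Q_\ell$ contracts $\|\cdot\|_{\rm av}$, and its rows have squared norm $1/K_\ell$.

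**The priors.** Fix constants $\eta_\ell\in(0,1]$, to be chosen below. Set $b^L_i=b$ for all $i\in[n_L]$, and generate the following vectors from level $L$ down to level $1$.

- Given $b^\ell$, draw the entries $w^\ell_i\sim\mu_{b^\ell_i}$ independently.
- For $\ell<L$, given $w^{\ell+1}$, draw independent signs $b^\ell_i$ with means $\sin\big(\eta_\ell(G_\ell w^{\ell+1})_i\big)$.

Let $a=w^1$. Define the decoding network by $u_1=|a|$ and $u_{\ell+1}=|Q_\ell u_\ell|$. Let $\psi(a)$ be the average of the entries of $u_L$.

**The network decodes the bit.** Given $w^{\ell+1}$, the variables $|w_i^\ell|$ are independent. Their means are $\bar\mu+\beta\sin(\eta_\ell(G_\ell w^{\ell+1})_i)$ and their variances are at most $v_2$. Given $b^{\ell+1}$, the entries of $w^{\ell+1}$ are independent and symmetric, so $\mathbb E(G_\ell w^{\ell+1})_i^4\le3v_4$. Using $|\sin y-y|\le y^2$, we obtain

$$\Big(\mathbb E\big\|Q_\ell|w^\ell|-\beta\eta_\ell w^{\ell+1}\big\|_{\rm av}^2\Big)^{1/2}\le|\beta|\eta_\ell^2\sqrt{3v_4}+\sqrt{v_2/K_\ell}.$$

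Put $\sigma_\ell=\prod_{k<\ell}|\beta|\eta_k$ and $e_\ell=\big(\mathbb E\|u_\ell/\sigma_\ell-|w^\ell|\|_{\rm av}^2\big)^{1/2}$. Then $e_1=0$ and

$$e_{\ell+1}\le\frac{e_\ell+\sqrt{v_2/K_\ell}}{|\beta|\eta_\ell}+\eta_\ell\sqrt{3v_4}.$$

Choose $\eta_{L-1},\dots,\eta_1$ small enough, in this order and independently of $N$, that $\limsup_Ne_L\le|\beta|/100$. The entries $|w_i^L|$ are independent with mean $\bar\mu+\beta b$, and $n_L\to\infty$. Thus $\mathbb E|\psi(a)/\sigma_L-\bar\mu-\beta b|\le|\beta|/50$, and by Markov's inequality

$$\mathbb P\big(|\psi(a)/\sigma_L-\bar\mu-\beta b|>|\beta|/2\big)\le0.04 . \tag{5}$$

**Noise conceals the bit.** Let $y=a+\sqrt sZ$, where $Z$ is standard Gaussian and $s\ge16\log^{(L)}N$. We claim that

$$\operatorname{TV}\big(\operatorname{Law}(y\mid b=1),\ \operatorname{Law}(y\mid b=-1)\big)\le N^{-2}. \tag{6}$$

By (4), we can write $\mu_\pm*\mathcal N(0,s)=(1-\delta)\nu_0+\delta\nu_\pm$ with $\delta=K_1^{-3}$. So $y$ can be generated from the restriction of $b^1$ to an independent random set $\mathcal R_1$, which contains each index independently with probability $\delta$.

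We construct sets $\mathcal R_\ell\subset[n_\ell]$, determined by $\mathcal R_1$, with two properties.

1. Given $\mathcal R_1$ and $b^\ell$, the law of $y$ depends on $b^\ell$ only through its restriction to $\mathcal R_\ell$.
2. $\mathcal R_\ell$ is a union of blocks from the partition into intervals of length $K_{\ell-1}$. These are included independently, each with probability at most $K_\ell^{-3}$.

Both properties hold for $\ell=1$. Suppose they hold for some $\ell<L$. Call a block of size $K_\ell^2$ *exposed* if it contains more than $\sqrt{K_\ell}$ points of $\mathcal R_\ell$. Let $\mathcal R_{\ell+1}$ be the union of the parents of the exposed blocks.

An exposed block contains more than $K_\ell^{1/4}$ included intervals. By a union bound, this has probability at most

$$(K_\ell^2\cdot K_\ell^{-3})^{K_\ell^{1/4}}\le e^{-K_\ell^{1/4}}\le K_{\ell+1}^{-3}.$$

Different blocks are exposed independently, which gives property 2.

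Given $b^{\ell+1}$, the blocks of $b^\ell$ are independent, and the law of each depends only on the signs in its parent. Let $S$ be a subset of one block with $|S|\le\sqrt{K_\ell}$. Then

$$\mathbb E\Big[\prod_{i\in S}b_i^\ell\,\Big|\,b^{\ell+1}\Big]=\mathbb E\Big[\prod_{i\in S}\sin\big(\eta_\ell(G_\ell w^{\ell+1})_i\big)\,\Big|\,b^{\ell+1}\Big].$$

Expand the sines into exponentials. The right side becomes a fixed linear combination of products $\prod_j\hat\mu_{b_j^{\ell+1}}(\omega_j)$ with $|\omega_j|\le|S|K_\ell^{-1/2}\le1$. Since $\hat\mu_+=\hat\mu_-$ on $[-2,2]$, it does not depend on $b^{\ell+1}$. These moments determine the joint law of the signs indexed by $\mathcal R_\ell$ in any block that is not exposed. This gives property 1.

Finally, $\mathbb P(\mathcal R_L\ne\emptyset)\le NK_L^{-3}=N^{-2}$. When $\mathcal R_L$ is empty, the law of $y$ does not depend on $b$. This proves (6).

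**Realization as a CST.** Choose disjoint sets $V_0,\dots,V_L\subset[N]$ of size $n$. Let $\iota_\ell:\mathbb R^{n_\ell}\to\mathbb R^n$ repeat each entry $n/n_\ell$ times, and let $\iota_\ell^*$ average the repeats. Let $\mathbf S$ be the symmetric matrix whose $(V_{\ell+1},V_\ell)$ block is $\iota_{\ell+1}Q_\ell\iota_\ell^*$ for $1\le\ell<L$. Apart from the transposes of these blocks, all its entries are zero. Each block has norm at most one, so $\|\mathbf S\|\le2$ and

$$C_0=\tfrac14I+\tfrac1{16}\mathbf S\quad\text{satisfies}\quad\tfrac18I\preceq C_0\preceq\tfrac38I .$$

Let $x=n^{-1/2}\mathbf 1_{V_0}$, let $\bar a$ be $n^{-1/2}a$ placed on $V_1$, and put $\tau=1/(20\sqrt{v_2})$. For $X^0\sim\mathcal N(0,C_0)$, the vector $X=X^0+\tau\langle x,X^0\rangle\bar a$ is Gaussian with covariance

$$C_a=C_0+\frac\tau4\big(\bar ax^\top+x\bar a^\top\big)+\frac{\tau^2}4\bar a\bar a^\top .$$

Let $C_a'$ come from the same construction with the last link removed. That is, set the blocks of $\mathbf S$ between $V_{L-1}$ and $V_L$ to zero if $L\ge2$, and set $\tau=0$ if $L=1$. By Markov's inequality, $\tau\|\bar a\|\le1/2$ with probability at least $0.99$. On this event both covariances have norm at most $\frac38\cdot\frac94<1$.

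Let $\gamma>0$ be the absolute slope of $h_0$. The matrix $h_0(C_a)$ is block tridiagonal. Hence the feature at layer $\ell$ of the path $(0,\dots,0)$ is supported on $V_0\cup\dots\cup V_\ell$. By induction, its restriction to $V_\ell$ is

$$\frac{\tau\gamma}4\Big(\frac\gamma{16}\Big)^{\ell-1}n^{-1/2}\,\iota_\ell u_\ell .$$

The features for $C'_a$ coincide with those for $C_a$, except that the last one vanishes on $V_L$. Therefore

$$\theta(C_a)-\theta(C'_a)=\chi\,\psi(a),\qquad\chi=\frac{\tau\gamma}4\Big(\frac\gamma{16}\Big)^{L-1}\sqrt{\frac nN}. \tag{7}$$

The factor $\chi$ is bounded below independently of $N$.

**Information in the observations.** We can write $X^0=\zeta x+Z/\sqrt8+X^1$ with independent terms. Here $\zeta\sim\mathcal N(0,1/4)$, $Z$ is standard Gaussian on $V_1$, and $X^1$ is a centered Gaussian vector orthogonal to $x$. This is possible because $C_0-\frac14xx^\top-\frac18I_{V_1}\succeq0$. The same decomposition holds with the last link removed.

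Draw $T$ observations with covariance $C_a$ and $T$ with covariance $C'_a$, independently given $a$. Reveal all the variables $\zeta_t$ and $X^1_t$, whose laws do not depend on $a$. What remains consists of at most $2T$ vectors $\tau\zeta_t\bar a+Z_t/\sqrt8$. A sufficient statistic for $a$ has the form

$$a+\sqrt s\,Z,\qquad s=\frac{n}{8\tau^2\sum_t\zeta_t^2}. \tag{8}$$

With probability at least $0.99$ we have $\sum_t\zeta_t^2\le50T$. If $c_L$ is small enough, this gives $s\ge16\log^{(L)}N$. By (6), the laws of the data under $b=1$ and $b=-1$ are at total variation distance at most $0.01+N^{-2}$.

**Conclusion.** Fix $\varepsilon_L>0$ with $\varepsilon_L<\chi\sigma_L|\beta|/4$ for all large $N$. Suppose some estimator is within $\varepsilon_L$ of $\theta(C)$ with probability greater than $0.9$ for all $0\preceq C\preceq I$. Apply it to both data sets and divide the difference by $\chi\sigma_L$.

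By (5) and (7), the result is at distance less than $|\beta|$ from $\bar\mu+\beta b$ with probability at least $1-0.01-0.04-0.2=0.75$. This identifies $b$ with probability at least $0.75$ under either hypothesis, contradicting the total variation bound. ∎

### Proof of Proposition 1

Use the matrices $C_a$ from the previous proof with $L=1$, $\tau=1/2$ and $a$ uniform on $\{0,1\}^n$. Then $\|C_a\|\le1$, and the restriction of $|h_0(C_a)x|$ to $V_1$ is $\gamma a/(8\sqrt n)$.

By (8), the data are no more informative than $a+\sqrt sZ$. When $T\le KN$, with probability at least $0.99$ the variance $s$ is bounded below by a positive constant depending only on $K$. The coordinates of $a$ are independent, and each has Bayes mean squared error bounded below by a positive constant. Summing over the $n$ coordinates proves the claim. ∎
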